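\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\W}{\mathsf W_2}
\newcommand{\RHMC}{\textsf{RHMC}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\bt}{\mathbf t}

\title{Which Integration-Time Distributions Accelerate\\
Randomized Hamiltonian Monte Carlo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the integration-time distributions for which idealized Randomized
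Hamiltonian Monte Carlo (\RHMC) mixes at the accelerated rate in \textsf{KL}
divergence, uniformly over log-concave targets satisfying Talagrand's inequality
with constant $\alpha$. Let $m$ be the mass of the absolutely continuous part of
the distribution. We prove that the worst-case contraction factor of $K$
iterations is at least $(1-m/3)^K$ at all time scales, and that it converges to
this value as the scales grow. Every non-singular distribution with finite mean
reaches error $\varepsilon$ in expected integration time of order
$(1/\sqrt\alpha)\log(1/\varepsilon)$. With a finite second moment, it also gives
order $1/\sqrt\varepsilon$ under log-concavity alone. No singular distribution
admits a uniform mixing bound, even for strongly log-concave targets. In
particular, the Fourier non-resonance condition that suffices from a warm start
does not suffice in \textsf{KL} divergence. The upper bounds use an
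asymptotically sharp Remez-type inequality for Hamiltonian flow. The lower bound
uses strongly convex potentials whose trajectories almost stop on a prescribed
null set of times.
\end{abstract}

\tableofcontents

\section{Introduction}

Hamiltonian Monte Carlo \cite{DKPR87} samples from a density
$\nu\propto e^{-f}$ by following Hamiltonian flow and periodically redrawing the
velocity. A fixed integration time may resonate with the flow, so it is standard
to draw this time at random \cite{Mac89,Nea11,BS17}. For log-concave targets,
suitable randomization also reduces the relaxation time from the order
$1/\alpha$ of overdamped Langevin dynamics to order $1/\sqrt\alpha$.

The known guarantees restrict the distribution of the integration time in
different ways; see Table~\ref{tab:prior}. In \textsf{KL} divergence, the most
general result we know is due to Mitra, Srinivasan, Wang and Wibisono
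\cite{MSWW26}. It covers non-increasing log-concave densities, with bounds that
involve neither the dimension nor the smoothness of the target. From a warm
start, much less is needed. Bou-Rabee \cite{BR26} proves acceleration of the
Metropolis-adjusted chain for every \emph{non-resonant} integration time $\tau$,
meaning that $\E\tau=O(1/\sqrt\alpha)$ and
$\sup_{\omega\ge2\sqrt\alpha}\E\cos(\omega\tau)<1$. The second condition is the
one imposed by Gaussian targets.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Target & Integration time & Guarantee\\
\midrule
\cite{LW22} & log-concave, Poincar\'e & exponential & $\chi^2$\\
\cite{MW26} & log-concave, log-Sobolev & exponential & $\KL$\\
\cite{MSWW26} & log-concave, Talagrand & non-increasing, log-concave & $\KL$\\
\cite{BR26} & log-concave, Talagrand & non-resonant & TV, warm start\\
\bottomrule
\end{tabular}
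\caption{Earlier accelerated bounds. The first two concern the continuous-time
process. The last concerns a discretized chain and assumes a Lipschitz Hessian.}
\label{tab:prior}
\end{table}

We ask for the exact condition in \textsf{KL} divergence. It turns out to depend
on the Lebesgue decomposition of the distribution, and to be strictly stronger
than non-resonance.

\subsection{Randomized Hamiltonian Monte Carlo}

The Hamiltonian flow of $f$ is
\begin{equation}\tag{\textsf{HF}}\label{HF}
\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t).
\end{equation}
It conserves the energy $f(X_t)+\frac12\|Y_t\|^2$. Fix an arbitrary probability
measure $\mu$ on $[0,\infty)$, called the \emph{base distribution}, and scales
$T_1,\dots,T_K>0$. Starting from $x_0\sim\rho^{(0)}$, iteration $k$ of \RHMC{}
has two steps:
\begin{enumerate}
\item Draw $y\sim\gamma_d=\mathcal N(0,\mathrm I_d)$ and $S_k\sim\mu$
independently.
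\item Follow \eqref{HF} from $(x_{k-1},y)$ for time $T_kS_k$, and let $x_k$ be
the final position.
\end{enumerate}
We write $\rho^{(k)}$ for the law of $x_k$. Throughout, $m\in[0,1]$ is the mass
of the absolutely continuous part of $\mu$.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:exact}, identifies the best worst-case
\textsf{KL} contraction factor of $K$ iterations as
\[
(1-m/3)^K.
\]
In the worst case, a time drawn from the absolutely continuous part removes one
third of the divergence, and a time drawn from the singular part removes none.
Table~\ref{tab:new} summarizes the mixing bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Target & Base distribution & Expected total integration time\\
\midrule
log-concave, $\alpha$-Talagrand & $m>0$, finite mean &
$(1/\sqrt\alpha)\log(1/\varepsilon)$ \ (Corollary~\ref{cor:main})\\
log-concave & $m>0$, finite variance &
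$1/\sqrt\varepsilon$ \ (Theorem~\ref{thm:lc})\\
$\alpha$-strongly log-concave & $m=0$ &
no uniform bound \ (Corollary~\ref{cor:main})\\
\bottomrule
\end{tabular}
\caption{Our results for \textsf{KL} error $\varepsilon$, up to factors depending
on $\mu$ and the initialization.}
\label{tab:new}
\end{table}

For log-concave targets, this extends both main theorems of \cite{MSWW26} to
densities with no regularity, including those carried by a nowhere dense set.
The lower bound applies to non-resonant distributions such as the Cantor
measure. That measure gives a uniform spectral gap
(Proposition~\ref{prop:chi}), yet no fixed number of iterations gives a uniform
\textsf{KL} contraction.

Our upper bounds start from a known second-order inequality for the Wasserstein
distance \cite{MSWW26,LL26}; see also \cite{Lu26,WSF26}. The new steps are a
monotonicity formula that controls arbitrary measurable sets of times, and the
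construction behind the lower bound.

\section{Background}

We write $\W$ for the quadratic Wasserstein distance, $|A|$ for the Lebesgue
measure of $A\subset\R$, and $\F(\rho)=\KL(\rho\,\|\,\nu)$. The target satisfies
\emph{$\alpha$-Talagrand's inequality} if
$\frac\alpha2\W^2(\rho,\nu)\le\F(\rho)$ for all $\rho$. This holds when $f$ is
$\alpha$-strongly convex.

\paragraph{Standing assumption.} The following is in force for every target and
initial law.

\begin{assumption}\label{as:target}
The potential $f\in C^2(\R^d)$ is convex with Lipschitz gradient, and $\nu$ has
finite second moment. The initial law has a positive density, finite second
moment, and finite nonzero divergence $\F$.
\end{assumption}

The iterates keep a positive density and finite divergence. They keep a finite
second moment if Talagrand's inequality holds, or if $\mu$ has a finite second
moment \cite[Lemma~19]{MSWW26}.

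\paragraph{Dissipated entropy.}
Let $\rho_t$, $t\in\R$, be the position law along \eqref{HF} from
$\rho_0\otimes\gamma_d$. Put
\[
\F_0=\F(\rho_0),\qquad \D(t)=\F_0-\F(\rho_t).
\]
By \cite[Lemmas~2 and~9]{MSWW26}, $\D$ is continuous and
$\D(t)=\E\,\KL(\rho_t^{Y|X}\,\|\,\gamma_d)\in[0,\F_0]$. It is even, by reversal
of the velocity. Convexity of $\F$ under mixtures shows that one iteration at
scale $T$ produces a law $\bar\rho=\E\rho_{TS}$ with
\begin{equation}\label{eq:jensen}
\F(\bar\rho)\le\F_0-\E\,\D(TS),\qquad S\sim\mu.
\end{equation}
The curve $\rho_t$ solves the continuity equation with velocity
$u_t(x)=\E[Y_t\mid X_t=x]$, and
$\|u_t(x)\|^2\le2\KL(\rho_t^{Y|X=x}\,\|\,\gamma_d)$. Hence, by
\cite[Theorem~8.3.1]{AGS08},
\begin{equation}\label{eq:speed}
\W(\rho_a,\rho_b)\le\int_a^b\sqrt{2\D(t)}\dd t\qquad(a<b).
\end{equation}

\section{Main mixing time results for \RHMC}

\subsection{When the target satisfies Talagrand's inequality}

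Fix $\mu$ and $\alpha>0$. Let $\eta(T_1,\dots,T_K)$ be the supremum of
$\F(\rho^{(K)})/\F(\rho^{(0)})$ over all dimensions, all targets satisfying
$\alpha$-Talagrand's inequality, and all initial laws, subject to
Assumption~\ref{as:target}.

\begin{theorem}\label{thm:exact}
For every base distribution, every $K\ge1$, and all $T_1,\dots,T_K>0$,
\[
\eta(T_1,\dots,T_K)\ge\Big(1-\frac m3\Big)^K,
\qquad\text{and}\qquad
\lim_{\min_kT_k\to\infty}\eta(T_1,\dots,T_K)=\Big(1-\frac m3\Big)^K.
\]
The lower bound persists if we require $f$ to be $C^\infty$ and
$\alpha$-strongly convex, and $\F(\rho^{(0)})$ to lie in any prescribed nonempty
open subinterval of $(0,\infty)$.
\end{theorem}

To obtain a rate at finite scales, we quantify non-singularity. Truncating the
density of the absolutely continuous part shows that the next assumption holds
for some parameters if and only if $m>0$.

\begin{assumption}\label{as:time}
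We have $\mu(\mathrm ds)\ge p\,w(s)\dd s$, where $p>0$ and $w\le1/\ell$ is a
probability density supported in an interval of length $b$.
\end{assumption}

\begin{theorem}\label{thm:ti}
Suppose $\nu$ satisfies $\alpha$-Talagrand's inequality and $\mu$ satisfies
Assumption~\ref{as:time}. If $T_k=T$ for all $k$, then
\[
\F(\rho^{(K)})\le
\left[1-\frac p3\left(\frac{\ell}{b+31/(T\sqrt\alpha)}\right)^2\right]^K
\F(\rho^{(0)}).
\]
\end{theorem}

The location of the interval plays no role. The theorem therefore covers the
practical choice of a narrow window around a nominal integration time
\cite{Nea11}. The limiting coefficient $\frac13(\ell/b)^2$ is optimal for every
$\ell\le b$; see Section~\ref{sec:opt}.

\begin{corollary}\label{cor:main}
Fix $\alpha>0$.
\begin{enumerate}
\item If $m>0$ and $T_k=1/\sqrt\alpha$, then
$\lceil C_\mu\log(\F(\rho^{(0)})/\varepsilon)\rceil$ iterations reach error
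$\varepsilon<\F(\rho^{(0)})$ on every target satisfying $\alpha$-Talagrand's
inequality. Each has expected integration time $\E S/\sqrt\alpha$.
\item If $m=0$, then for every $K$ and all scales there are an $\alpha$-strongly
log-concave target and an initial law with $\F(\rho^{(0)})\le1$ and
$\F(\rho^{(K)})\ge0.99$.
\end{enumerate}
\end{corollary}

The two parts are immediate from Theorems~\ref{thm:ti} and~\ref{thm:exact}. For
contrast, we record the situation in $\chi^2$ divergence. The proof is an
exact-flow version of the Fourier comparison in \cite{BR26}.

\begin{proposition}\label{prop:chi}
Suppose $\limsup_{\omega\to\infty}|\E e^{i\omega S}|<1$. On targets satisfying
$\alpha$-Talagrand's inequality, each iteration at scale $1/\sqrt\alpha$
contracts $\chi^2(\cdot\,\|\,\nu)$ by a factor less than one that depends only on
$\mu$.
\end{proposition}

The middle-thirds Cantor measure has
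$|\E e^{i\omega S}|=\prod_{j\ge1}|\cos(\omega/3^j)|\le\cos(1/3)$ for
$\omega\ge1$. Both Proposition~\ref{prop:chi} and part~2 of
Corollary~\ref{cor:main} apply to it.

\subsection{When the target is only log-concave}

\begin{theorem}\label{thm:lc}
Suppose $m>0$ and $\E S^2=1$. There is $A\ge1$, depending only on $\mu$, such
that with $q=1-\frac1{2A}$ and $T_k=q^{-k/2}$,
\[
\F(\rho^{(K)})\le q^K\Phi_0,\qquad
\Phi_0=\F(\rho^{(0)})+\tfrac1A\W^2(\rho^{(0)},\nu).
\]
Thus error $\varepsilon<\Phi_0$ is reached in expected total integration time at
most $C_\mu\sqrt{\Phi_0/\varepsilon}$.
\end{theorem}

\subsection{Proof technique: The times at which little entropy is dissipated}

By \eqref{eq:jensen}, an iteration can fail only if $\D$ is small at most of the
times it draws. We show that $\D$ cannot be arbitrarily small on a fixed set of
positive measure, but that it can be on any compact null set.

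\subsubsection{Sets of positive measure}

The following inequality is due to \cite{MSWW26} for $\sigma=\nu$, and to Li and
Lu \cite{LL26} for general $\sigma$. Appendix~\ref{app:comp} recalls their
hypotheses and transfers it to our setting.

\begin{lemma}\label{lem:comp}
Let $\sigma$ have finite second moment and $\F(\sigma)<\infty$. Then
$h_\sigma(t)=\frac12\W^2(\rho_t,\sigma)$ satisfies
\[
h_\sigma''\le3\D-\F_0+\F(\sigma)
\]
in the sense of distributions on $\R$.
\end{lemma}

In particular, $h_\sigma$ is semiconcave. By \eqref{eq:speed}, its one-sided
derivatives at $t$ are at most $\W(\rho_t,\sigma)\sqrt{2\D(t)}$ in absolute
value. Integrating once gives
\begin{equation}\label{eq:once}
\int_a^b\big(\F_0-\F(\sigma)-3\D\big)\dd t
\le\W(\rho_a,\sigma)\sqrt{2\D(a)}+\W(\rho_b,\sigma)\sqrt{2\D(b)}.
\end{equation}
We apply Lemma~\ref{lem:comp} with $\sigma$ on the trajectory itself. The
level-set argument that follows is in the spirit of the sharp one-dimensional
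reverse H\"older inequalities \cite{Kor07}.

\begin{lemma}[Monotonicity formula]\label{lem:mono}
For all $a<b$,
\begin{equation}\label{eq:trap}
\frac{\D(a)+\D(b)}2\le\frac3{b-a}\int_a^b\D(t)\dd t.
\end{equation}
Moreover, the function
$\lambda\mapsto\lambda^{-3/2}\int_a^b(\lambda-\D(t))_+\dd t$ is non-decreasing
for $0<\lambda\le\min\{\D(a),\D(b)\}$.
\end{lemma}

\begin{proof}
For $\sigma=\rho_a$, both $h_\sigma$ and its derivative vanish at $a$.
Integrating Lemma~\ref{lem:comp} twice gives
\[
0\le h_\sigma(b)\le\int_a^b(b-t)\big(3\D(t)-\D(a)\big)\dd t.
\]
Likewise, $\sigma=\rho_b$ gives $0\le\int_a^b(t-a)(3\D(t)-\D(b))\dd t$. The sum
of these inequalities is \eqref{eq:trap}.

The function $M(\lambda)=\int_a^b(\lambda-\D)_+\dd t$ is Lipschitz, and for
almost every $\lambda$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm d\lambda}\frac{M(\lambda)}{\lambda^{3/2}}
=-\frac1{2\lambda^{5/2}}\int_{[a,b]\cap\{\D<\lambda\}}(\lambda-3\D)\dd t.
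\end{equation}
In the stated range, $\D=\lambda$ at both ends of every component of the domain
of integration. By \eqref{eq:trap}, the integral over each component is
nonpositive.
\end{proof}

\begin{lemma}[Remez-type inequality]\label{lem:remez}
Suppose $\nu$ satisfies $\alpha$-Talagrand's inequality, and put $r=\D/\F_0$. For
every bounded interval $I$ and every $\lambda\in(0,1]$,
\begin{align}
\int_I(1-3r)\dd t&\le\frac2{\sqrt\alpha},\label{eq:flat}\\
\int_I(\lambda-r)_+\dd t&\le
\frac23\lambda^{3/2}\Big(|I|+\frac{31}{\sqrt\alpha}\Big).\label{eq:remez}
\end{align}
Consequently, every measurable $B\subset I$ satisfies
\[
\int_B\D(t)\dd t\ge\frac{|B|^3}{3(|I|+31/\sqrt\alpha)^2}\,\F_0.
\]
\end{lemma}

\begin{proof}
Talagrand's inequality gives
\begin{equation}\label{eq:bdry}
\W(\rho_t,\nu)\sqrt{2\D(t)}\le
\sqrt{\frac{2\F(\rho_t)}\alpha}\sqrt{2\D(t)}\le\frac{\F_0}{\sqrt\alpha},
\end{equation}
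because $\F(\rho_t)+\D(t)=\F_0$. Thus \eqref{eq:once} with $\sigma=\nu$ proves
\eqref{eq:flat}.

By \eqref{eq:flat}, an interval on which $r\le\frac14$ has length at most
$8/\sqrt\alpha$. We can therefore enlarge $I$ to a compact interval $I'$ with
$r\ge\frac14$ at both ends and $|I'|\le|I|+16/\sqrt\alpha$. Put
$M(\lambda)=\int_{I'}(\lambda-r)_+\dd t$. By Lemma~\ref{lem:mono},
$\lambda^{-3/2}M(\lambda)$ is non-decreasing on $(0,\frac14]$.

For $\frac14<\lambda\le1$, at most two components of $I'\cap\{r<\lambda\}$
contain an endpoint of $I'$. We claim that each contributes at most
$2/\sqrt\alpha$ to the integral of $\lambda-3r$. If the component is all of $I'$,
this follows from \eqref{eq:flat}. Otherwise it has endpoints $s,s'$ with
$r(s)<\lambda=r(s')$. Then $\F(\rho_{s'})\le\F(\rho_s)$, so
$\W(\rho_s,\rho_{s'})\le2\sqrt{2\F(\rho_s)/\alpha}$. The claim follows from
\eqref{eq:once} with $\sigma=\rho_{s'}$ and the last inequality in
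\eqref{eq:bdry}.

The other components contribute nonpositively, by \eqref{eq:trap}. Integrating
\eqref{eq:deriv}, with $r$ in place of $\D$, we get for all $\lambda\in(0,1]$
\[
\frac{M(\lambda)}{\lambda^{3/2}}
\le M(1)+\frac2{\sqrt\alpha}\int_{1/4}^1u^{-5/2}\dd u
=M(1)+\frac{28}{3\sqrt\alpha}.
\]
Since $M(1)\le\frac23(|I'|+1/\sqrt\alpha)$ by \eqref{eq:flat}, this proves
\eqref{eq:remez}. Finally,
$\int_Br\ge\lambda|B|-\int_I(\lambda-r)_+$, and we choose
$\sqrt\lambda=|B|/(|I|+31/\sqrt\alpha)$.
\end{proof}

\subsubsection{Null sets}

The lower bound comes from a deterministic statement. The \emph{reset path} from
a state $(x,y)$ with durations $\bt=(t_1,\dots,t_n)$ consists of $n$ legs. Leg $i$
follows \eqref{HF} for time $t_i$ and then sets the velocity to zero. The
\emph{final energy} is the energy of the last state; for $n=0$ it is the initial
energy.

Let $E,E'\subset(0,\infty)$ be disjoint compact sets with $|E|=0$. For
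$\bt\in(E\cup E')^n$, put
\[
\pi(\bt)=(2/3)^{\#\{i\,:\,t_i\in E'\}}.
\]

\begin{proposition}\label{prop:hard}
For all such $E,E'$, all $\alpha,\varepsilon>0$ and all $K\ge1$, there are a
dimension $d$, an $\alpha$-strongly convex $f\in C^\infty(\R^d)$ with bounded
Hessian and $\min f=0$, and a point $x_0$ with $f(x_0)>0$, with the following
property. For every $\bt\in(E\cup E')^K$, the reset path from $(x_0,0)$ has final
energy at least $(\pi(\bt)-\varepsilon)f(x_0)$.
\end{proposition}

We outline the construction here and prove the proposition in
Appendix~\ref{app:hard}.

\paragraph{Step 1: Storing energy in extra dimensions.}
A rapid motion of tiny amplitude in additional coordinates can absorb and return
energy. It lets the original coordinates follow a curve that solves Newton's
equation only approximately. The permitted error is twice the stored energy. The
first reset stops this motion, and the original dynamics then takes over.

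\paragraph{Step 2: A curved wall.}
Let the particle slide slowly along a steep, slightly curved wall. A large normal
force allows it to climb high on the wall, while a small total impulse keeps it
slow. Since $|E|=0$, there is a force that is very large on $E$ and has a very
small integral. After a reset at a time in $E$, the wall ejects the particle in
an almost fixed direction.

\paragraph{Step 3: Induction on the number of legs.}
We combine two copies of the construction for $n$ legs, with total energy three.
One copy holds two units as potential energy. The third unit is stored as kinetic
energy, except near $E$, where it lifts the other copy up its wall. A reset thus
keeps three units on $E$ and two on $E'$.

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pf1}

\emph{Upper bound.} Let $w$ be the density of the absolutely continuous part of
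$\mu$. Choose a finite sum $\sum_jc_j\mathbf 1_{I_j}$, with $c_j\ge0$ and bounded
intervals $I_j$, within $\varepsilon$ of $w$ in $L^1$. Since $0\le r\le1$,
\eqref{eq:flat} gives
\[
\E\,r(TS)\ge\sum_jc_j\Big(\frac{|I_j|}3-\frac2{3T\sqrt\alpha}\Big)-\varepsilon
\ge\frac m3-2\varepsilon
\]
for all large $T$, uniformly over targets and initial laws. Iterating
\eqref{eq:jensen} gives $\limsup\eta\le(1-m/3)^K$.

\emph{Reduction to reset paths.} Let $f$ be smooth and $\alpha$-strongly convex,
with bounded Hessian, $\min f=0$ and $f(x_0)>0$. Let $\hat x_K$ be the endpoint
of the reset path from $(x_0,0)$ with durations $(T_kS_k)_{k\le K}$. We claim
that
\begin{equation}\label{eq:cold}
\eta(T_1,\dots,T_K)\ge\frac{\E f(\hat x_K)}{f(x_0)}.
\end{equation}
Use the potential $f_\beta(x)=\beta f(x/\sqrt\beta)$ and the initial law
$\mathcal N(\sqrt\beta x_0,\mathrm I_d)$, and let $\beta\to\infty$. The Hessian
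bounds of $f_\beta$ do not depend on $\beta$. Hence
$\log\int e^{-cf_\beta}=O(1)$ for each $c>0$, and
$\F(\rho^{(0)})=\beta f(x_0)+O(1)$. For fixed $\theta\in(0,1)$, the
Donsker--Varadhan inequality with test function $\theta f_\beta$ gives
\[
\F(\rho^{(K)})\ge\theta\beta\,\E f(x_K/\sqrt\beta)-O(1).
\]
The chain divided by $\sqrt\beta$ follows the flow of $f$ with velocities drawn
from $\mathcal N(0,\mathrm I_d/\beta)$. So $x_K/\sqrt\beta$ converges in law to
$\hat x_K$. Fatou's lemma and $\theta\uparrow1$ prove \eqref{eq:cold}.

To prescribe the initial divergence, replace $\rho^{(0)}$ by
$(1-s)\nu+s\rho^{(0)}$ with $s=c/\beta$. The output is mixed with $\nu$ in the
same proportion. If $\mathsf h$ is the binary entropy, then
\[
s\F(\rho)-\mathsf h(s)\le\F\big((1-s)\nu+s\rho\big)\le s\F(\rho).
\]
Since $\mathsf h(s)\to0$, the lower bound on the ratio is unchanged. The initial
divergence now tends to $cf(x_0)$, where $c>0$ is arbitrary.

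\emph{Lower bound.} By inner regularity, choose a compact null set
$E\subset(0,\infty)$ and then a compact set $E'\subset(0,\infty)\setminus E$ such
that, for every $k\le K$,
\[
\mathbb P(T_kS_k\in E\cup\{0\})\ge1-m-\varepsilon,\qquad
\mathbb P(T_kS_k\in E')\ge m-\varepsilon.
\]
Take $f$ and $x_0$ from Proposition~\ref{prop:hard}. Its bound also holds when
some durations are zero. Indeed, we may delete those legs and append legs with
durations in $E$, which cannot increase the final energy. By independence,
\[
\frac{\E f(\hat x_K)}{f(x_0)}\ge
\Big(1-m-\varepsilon+\tfrac23(m-\varepsilon)\Big)^K-\varepsilon.
\]
Now use \eqref{eq:cold} and let $\varepsilon\to0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:ti}}

Put $b'=b+31/(T\sqrt\alpha)$. Since $r\ge\lambda-(\lambda-r)_+$,
Assumption~\ref{as:time} and \eqref{eq:remez} give
\[
\E\,r(TS)\ge p\int w(s)r(Ts)\dd s
\ge p\Big(\lambda-\frac{2b'}{3\ell}\lambda^{3/2}\Big).
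\]
Choose $\lambda=(\ell/b')^2\le1$ and iterate \eqref{eq:jensen}. \qed

\subsubsection{Proof of Theorem~\ref{thm:lc}}

Take $p,w,\ell$ as in Assumption~\ref{as:time}. Choose $R$ such that $w$ is
supported in $[0,R]$ and $\E[S^2\mathbf 1_{S>R}]\le\frac16$. Consider one
iteration at scale $T$, and put $\Delta=\E\,\D(TS)$. We first show that
\begin{equation}\label{eq:max}
\max_{[0,RT]}\D\le C\Delta,
\end{equation}
with $C\ge1$ depending only on $\mu$.

Let $s$ maximize $\D$ on $[0,RT]$, and let
$\Lambda=\D(s')=\max_{[RT,10RT]}\D$. Inequality \eqref{eq:trap} on $[s,10RT]$
gives $\frac12\D(s)\le\frac3{10}\D(s)+3\Lambda$, so $\D(s)\le15\Lambda$. We may
assume $\Lambda>0$. As $\D$ is even, Lemma~\ref{lem:mono} on $[-s',s']$ gives,
for $\lambda\le\Lambda$,
\[
\int_0^{RT}(\lambda-\D)_+\dd t\le20RT\,\lambda\sqrt{\lambda/\Lambda}.
\]
Take $\lambda=\Lambda(\ell/40R)^2$. As in the preceding proof, we obtain
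$\Delta\ge p\lambda/2$, which proves \eqref{eq:max}.

Since $\D(0)=0$, we have $h_\nu'(0)=0$. Integrate Lemma~\ref{lem:comp} twice,
using \eqref{eq:max} if $S\le R$ and $\D\le\F_0$ otherwise:
\[
\W^2(\rho_{TS},\nu)\le\W^2(\rho_0,\nu)
+T^2S^2\big(3C\Delta+3\F_0\mathbf 1_{S>R}-\F_0\big).
\]
Convexity of $\W^2(\cdot,\nu)$ under mixtures yields
$\W^2(\bar\rho,\nu)\le\W^2(\rho_0,\nu)+T^2(3C\Delta-\F_0/2)$. With $A=3C$,
combining this with \eqref{eq:jensen} cancels $\Delta$:
\[
\F(\bar\rho)+\frac{\W^2(\bar\rho,\nu)}{AT^2}
\le q\F_0+\frac{\W^2(\rho_0,\nu)}{AT^2}.
\]
We conclude as in \cite{MSWW26}. Since $T_k^{-2}=qT_{k-1}^{-2}$ and $T_0=1$, the
quantity $\F(\rho^{(k)})+\W^2(\rho^{(k)},\nu)/(AT_k^2)$ contracts by $q$ in each
iteration. The time bound follows from $\E S\le1$ and
$\sum_{k\le K}T_k\le T_K/(1-\sqrt q)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:chi}}

The transition operator $P_\mu$ is self-adjoint on $L^2(\nu)$. Let $\varphi$ be
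bounded, with mean zero and norm one. The flow acts unitarily on
$L^2(\nu\otimes\gamma_d)$. By the spectral theorem, there is a probability
measure $\varsigma$, independent of $\mu$, such that
\[
\langle\varphi,P_\mu\varphi\rangle=\int\E\cos(\omega S)\,\varsigma(\mathrm d\omega).
\]
Apply Theorem~\ref{thm:ti} to the standard exponential distribution and the
initial law $(1+\epsilon\varphi)\nu$. Letting $\epsilon\to0$ gives
$\|P_{\exp}\varphi\|\le1-c$ for a universal $c>0$. Hence
$\int\frac{\omega^2}{1+\omega^2}\,\varsigma(\mathrm d\omega)\ge c$.

The hypothesis makes $\mu$ nondegenerate and nonlattice. Considering small,
intermediate and large $\omega$ separately gives
$1-|\E e^{i\omega S}|\ge c_\mu\frac{\omega^2}{1+\omega^2}$ with $c_\mu>0$.
Therefore $|\langle\varphi,P_\mu\varphi\rangle|\le1-cc_\mu$, and this bounds the
norm of $P_\mu$ on mean-zero functions. \qed

\section{Connections to Hamiltonian flow for optimization}\label{sec:opt}

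Reset paths with random durations are the Hamiltonian descent method studied in
\cite{FW25}. Our results hold for this method as well. Replace $\F$ by
$f-\min f$, $\W$ by Euclidean distance, and Talagrand's inequality by quadratic
growth around a minimizer. Then $\D$ is the kinetic energy,
Lemma~\ref{lem:comp} is \cite[Lemma~2]{WSF26}, and \eqref{eq:speed} is immediate.
The proofs of the upper bounds are unchanged, and Proposition~\ref{prop:hard}
supplies the lower bound. Thus $(1-m/3)^K$ is also the best worst-case
contraction factor of the expected optimality gap.

This setting explains the constants in Lemma~\ref{lem:remez}: they are those of
free fall. Take a smoothing of $f(x)=|x|+\frac\alpha2x^2$, and start from rest at
the height for which the particle stops once every $b/n$ time units. As
$n\to\infty$, with correspondingly fine smoothing, the fraction of the energy
that is kinetic at distance $t$ from the nearest stop is $(2nt/b)^2+o(1)$. Let
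$\mu$ be uniform on the times in $[0,b]$ within $\ell/(2n)$ of a stop. Its
density is $1/\ell$, and the expected fraction lost at a reset tends to
$\frac13(\ell/b)^2$. This example works for every $\alpha$, and hence at every
scale $T$. By \eqref{eq:cold}, the limiting coefficient in Theorem~\ref{thm:ti}
cannot be increased.

\section{Discussion}

Among \textsf{KL} guarantees that are uniform in dimension and smoothness, an
absolutely continuous component is necessary and sufficient for acceleration.
Its mass alone determines the best contraction per iteration. Gaussian resonance
and spectral gaps do not detect this condition.

The dimension and condition number of our examples are finite, but they grow
with $K$ and with the required precision, and we have not estimated them. The
lower bound therefore leaves room for guarantees that depend on these parameters.
It would be interesting to determine that dependence for a given singular
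distribution. Our upper bounds use convexity, and do not cover the mildly
non-log-concave targets treated in \cite{MSWW26}.

\appendix

\section{The comparison inequality}\label{app:comp}

We use the following case of \cite[Theorem~4.1; see (1.17) and (1.26)]{LL26},
with zero control and zero curvature bound. Let $f\in C^\infty$ be convex, with
$\nu$ of finite second moment. Let $g_t$ be a density relative to
$\nu\otimes\gamma_d$, transported by \eqref{HF} over a compact time interval.
Assume finite initial entropy and second moment, and
$\iint\|\nabla_yg_t\|^2/g_t\dd(\nu\otimes\gamma_d)\dd t<\infty$. Then, for
$\sigma$ as in Lemma~\ref{lem:comp} and in the sense of distributions,
\[
h_\sigma''+\KL(\rho_t^{XY}\,\|\,\nu\otimes\gamma_d)-\F(\sigma)
\le3\,\E\,\KL(\rho_t^{Y|X}\,\|\,\gamma_d).
\]

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The joint divergence is conserved and equals $\F_0$, so it remains to remove the
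extra regularity. Mollify $f$ with even kernels to get smooth convex $f_n$ with
the same Hessian bound. Then $f_n\to f$ and $\nabla f_n\to\nabla f$ uniformly, so
the corresponding targets satisfy $\nu_n/\nu\to1$ uniformly.

By \cite[Lemma~18]{MSWW26}, there are $C^1$ relative densities $q_n$, each bounded
above and away from zero and with bounded gradient, such that
$q_n\nu\to\rho_0$ in $\W$ and $\F(q_n\nu)\to\F_0$. Start the flow of $f_n$ from
$\rho_{0,n}\otimes\gamma_d$, where $\rho_{0,n}\propto q_n\nu_n$. On compact time
intervals, the transported relative density has bounded gradient and is bounded
away from zero. The cited inequality therefore applies.

We have $\KL(\rho_{0,n}\,\|\,\nu_n)\to\F_0$. By Gr\"onwall's inequality, the
phase-space laws converge in $\W$, locally uniformly in time. At each time, both
$\KL(\rho_{t,n}\,\|\,\nu_n)$ and
$\D_n(t)=\KL(\rho^{XY}_{t,n}\,\|\,\rho_{t,n}\otimes\gamma_d)$ are lower
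semicontinuous under this convergence, and their sum tends to $\F_0$. Hence
$\D_n(t)\to\D(t)$. Bounded convergence passes the distributional inequality to
the limit.
\end{proof}

\section{Construction of the potentials}\label{app:hard}

Fix $\alpha>0$ and $0<t_0<T$ with $E\cup E'\subset[t_0,T]$. Adding a point if
necessary, we assume $E\ne\emptyset$.

Call $U$ \emph{admissible} if $U-\frac\alpha2\|\cdot\|^2$ is convex and globally
Lipschitz, with locally Lipschitz gradient. The flow of such a potential exists
for all time and depends continuously on the initial state. Admissibility is
preserved by translations, direct sums and the rescaling
$U\mapsto\lambda U(\cdot/\sqrt\lambda)$. This rescaling multiplies energies by
$\lambda$ and lengths by $\sqrt\lambda$, and does not change times.

For a smooth curve $\Gamma$ on $[0,T]$, define
\[
P_t(x)=-\langle\ddot\Gamma_t,x-\Gamma_t\rangle+\frac\alpha2\|x-\Gamma_t\|^2,
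\qquad
\gap(t,x)=U(\Gamma_t)+P_t(x)-U(x).
\]
If $\Gamma$ is a trajectory of $U$, then $\gap\le0$ by strong convexity. The gap
is additive under direct sums.

\subsection{Storing energy in extra dimensions}

It is classical that fast transverse oscillations can alter a slow motion
\cite{RU57,Bor98}. We need a version in which the slow motion is prescribed and
the potential stays convex.

\begin{lemma}\label{lem:store}
Let $U$ be smooth and admissible, let $\Gamma$ be a smooth curve, and let
$H\in\R$. Suppose that
\[
\kappa(t)=H-U(\Gamma_t)-\tfrac12\|\dot\Gamma_t\|^2>0,
\]
and that for some $c>0$,
\begin{equation}\label{eq:hyp}
\gap(t,x)\le2\kappa(t)-c
\qquad\text{whenever }t\in[0,T]\text{ and }U(x)\le H+1.
\end{equation}
For every large integer $N$ there are an admissible potential $f_N(x,z)\ge U(x)$,
with $z\in\R^{2^N}$, and a trajectory $X_t=(\Gamma_t,Z_t)$ of $f_N$ on $[0,T]$,
such that the following hold as $N\to\infty$.
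\begin{enumerate}
\item[(a)] We have $\frac12\|\dot Z_t\|^2=\kappa(t)$ and
$\langle Z_t-Z_0,\dot Z_0\rangle\ge0$. Also $\|Z_t\|\to0$ and
$f_N(X_t)\to U(\Gamma_t)$, uniformly in $t$.
\item[(b)] Fix $n\ge0$. Along the reset path of $f_N$ from $(X_t,0)$, we have
$\|z\|\to0$. Its $x$-component and its energy converge to the position and energy
of the reset path of $U$ from $(\Gamma_t,0)$. The convergence is uniform along
the paths, over $t\in[0,T]$, and over durations in $[0,T]^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants $C$ do not depend on $N$.

\paragraph{Step 1: The curve.}
Put $\Sigma=\int_0^T\sqrt{2\kappa}$ and
$\phi_t=\Sigma^{-1}\int_0^t\sqrt{2\kappa}\in[0,1]$. Define
\[
Z_t=\frac\Sigma{\sqrt N}(\cos\phi_t,\sin\phi_t)^{\otimes N}.
\]
For given $s,t$, write $\phi=\phi_s-\phi_t$ and $q=\cos^N\phi\in(0,1]$.
Differentiating $\langle Z_t,Z_s\rangle=\Sigma^2q/N$ gives
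\begin{align*}
\langle\dot Z_t,Z_s\rangle&=\Sigma^2\dot\phi_t\,q\tan\phi,\\
\langle\ddot Z_t,Z_s\rangle&=\Sigma^2\ddot\phi_t\,q\tan\phi
+2\kappa(t)\,q\big((N-1)\tan^2\phi-1\big).
\end{align*}
In particular, $\|\dot Z_t\|^2=-\langle\ddot Z_t,Z_t\rangle=2\kappa(t)$, and the
statements about $Z$ in (a) hold.

\paragraph{Step 2: The convexity inequality along the curve.}
We want a potential with value $U(\Gamma_t)$ and gradient $-\ddot X_t$ at $X_t$.
Consider
\[
B(s,t)=U(\Gamma_s)-U(\Gamma_t)+\langle\ddot X_t,X_s-X_t\rangle
-\frac\alpha2\|X_s-X_t\|^2.
\]
Write $B_0=-\gap(t,\Gamma_s)$. Since $\|Z_s-Z_t\|^2=2\Sigma^2(1-q)/N$, dropping
the nonnegative term containing $\tan^2\phi$ gives
\[
B(s,t)\ge(1-q)\Big(B_0+2\kappa(t)-\frac{\alpha\Sigma^2}N\Big)
+q\big(B_0+\Sigma^2\ddot\phi_t\tan\phi\big).
\]
By \eqref{eq:hyp}, $B_0+2\kappa(t)\ge c$. The last bracket is smooth, does not
depend on $N$, and vanishes at $s=t$. Its $s$-derivative there is
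$-\dot\kappa+\Sigma^2\ddot\phi_t\dot\phi_t=0$. As $|\phi|$ is comparable to
$|s-t|$, the bracket is at least $-C\phi^2$. Finally,
$\cos\phi\le e^{-\phi^2/2}$ implies $q\phi^2\le2(1-q)/N$. For large $N$ we
conclude that
\begin{equation}\label{eq:B}
B(s,t)\ge\frac c2(1-q)\ge\frac{(s-t)^2}C.
\end{equation}

\paragraph{Step 3: Interpolation.}
We use the standard construction of smooth convex interpolants
\cite{THG17,AM17}. Put $h_t=U(\Gamma_t)-\frac\alpha2\|X_t\|^2$ and
$G_t=-\ddot X_t-\alpha X_t$, so that
$B(s,t)=h_s-h_t-\langle G_t,X_s-X_t\rangle$. Since $G$ is Lipschitz,
\eqref{eq:B} lets us choose $\epsilon>0$, depending on $N$, such that
\[
B(s,t)\ge\frac\epsilon2\|G_s-G_t\|^2\quad\text{for all }s,t,
\qquad \epsilon\max_t\|G_t\|^2\le\frac1N.
\]
Define
\[
g_0(X)=\max_t\Big\{h_t+\langle G_t,X-X_t\rangle+\frac\epsilon2\|G_t\|^2\Big\},
\qquad
g_1(X)=\min_Y\Big\{g_0(Y)+\frac{\|X-Y\|^2}{2\epsilon}\Big\}.
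\]
At $Y=X_s-\epsilon G_s$, the term with index $t$ in $g_0$ equals
\[
h_s-\frac\epsilon2\|G_s\|^2-B(s,t)+\frac\epsilon2\|G_s-G_t\|^2,
\]
which is largest at $t=s$. Hence $G_s\in\partial g_0(Y)$, so $g_1(X_s)=h_s$ and
$\nabla g_1(X_s)=G_s$. The Moreau envelope $g_1$ is convex, and its gradient is
Lipschitz with values in the convex hull of the $G_t$.

Thus $g=g_1+\frac\alpha2\|\cdot\|^2$ is admissible, with $g(X_t)=U(\Gamma_t)$ and
$\nabla g(X_t)=-\ddot X_t$. When $U(x)\le H+1$, we have
$\|\nabla_xg(x,z)\|\le C$. For such $x$, the inequality $g_1\le g_0$ and
\eqref{eq:hyp} also give
\begin{equation}\label{eq:below}
g(x,0)\le\max_t\{U(\Gamma_t)+P_t(x)-2\kappa(t)\}+\frac CN
\le U(x)-c+\frac CN.
\end{equation}

Let $\psi$ be smooth and convex, with $\psi(u)=u_+$ for $|u|\ge1/N$. Then
$\psi\ge0$ and $0\le\psi'\le1$. Set
\[
U^+(x,z)=U(x)+\frac\alpha2\|z\|^2,\qquad
f_N=U^++\psi\Big(g-U^++\frac{2+\alpha\Sigma^2/2}N\Big).
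\]
The map $(u,u')\mapsto u+\psi(u'-u)$ is convex and non-decreasing in each
variable, so $f_N$ is admissible. On the curve, the argument of $\psi$ is $2/N$.
Hence $f_N-g$ equals a constant of order $1/N$ near the curve. This shows that
$X_t$ is a trajectory of $f_N$, and completes (a).

\paragraph{Step 4: The motion after a reset.}
Along a reset path from $(X_t,0)$ the energy is at most $H+C/N$. So
$U(x)\le H+1$ and $\|\dot x\|\le C$. Let $\lambda\in[0,1]$ be the value of
$\psi'$ along the path. Then
\begin{equation}\label{eq:slow}
\ddot x=-\nabla U(x)-\lambda\big(\nabla_xg-\nabla U(x)\big).
\end{equation}
Let $\mathcal E=\frac12\|\dot z\|^2+f_N(x,z)-U(x)$, which is at least
$\frac12\|\dot z\|^2+\frac\alpha2\|z\|^2$. On each leg, conservation of energy
and \eqref{eq:slow} give $\dot{\mathcal E}\le C_0\lambda$, with $C_0$ independent
of $N$.

Where $\lambda>0$, we have $g(x,z)\ge U(x)-C/N$. Convexity and \eqref{eq:below}
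then give $\langle z,\nabla_zg\rangle\ge g(x,z)-g(x,0)\ge c/2$. Since
$\ddot z=-(1-\lambda)\alpha z-\lambda\nabla_zg$,
\begin{equation}\label{eq:virial}
\frac{\mathrm d}{\mathrm ds}\langle z,\dot z\rangle\le\|\dot z\|^2-\frac c2\lambda.
\end{equation}
Put $C_1=2C_0/c$ and
$\mathcal L=\mathcal E+C_1\langle z,\dot z\rangle+C_1^2\|z\|^2$. Then
$\frac12\mathcal E\le\mathcal L\le C\mathcal E$. The terms in $\lambda$ cancel in
the bound for its derivative, so $\dot{\mathcal L}\le C\mathcal L$.

Initially $\mathcal E\le C/N$, and resets do not increase $\mathcal E$. Therefore
$\mathcal E\le C/N$ on all $n$ legs. By \eqref{eq:virial},
$\int\lambda\dd s\le C/N$ as well. Gr\"onwall's inequality applied to
\eqref{eq:slow} proves (b).
\end{proof}

\subsection{A curved wall}

The induction concerns paths that start near the bottom of the potential with
unit kinetic energy.

\begin{definition}
An \emph{$(n,\delta)$-launch} is an admissible potential $V\ge-\delta$ with
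$V(0)=0$, together with a unit vector $e$, such that for every
$\bt\in(E\cup E')^n$ the reset path from $(0,\sqrt2\,e)$
\begin{itemize}
\item lies in the open half-ball $\{\|x\|<\delta,\ \langle x,e\rangle>0\}$ at all
positive times, and
\item has final energy greater than $\pi(\bt)-\delta$.
\end{itemize}
\end{definition}

The half-ball condition leaves room for a wall behind the starting point.

\begin{lemma}\label{lem:wall}
Suppose an $(n,\delta)$-launch exists, with $\delta\le\min\{\frac12,\frac1\alpha\}$.
For every small $v>0$ there are a smooth admissible $U\ge-\delta$ with bounded
Hessian, a smooth curve $\Gamma$, and a compact set $\Omega$ with
$E\subset\Omega\subset[0,T]$, lying within distance $v$ of $E$, such that the
following hold uniformly as $v\to0$.
\begin{enumerate}
\item[(a)] $\Gamma_0=0$, $\|\dot\Gamma_t\|=v$ and
$\langle\Gamma_t,\dot\Gamma_0\rangle\ge0$.
\item[(b)] For $t\in\Omega$, we have $U(\Gamma_t)\le1+o(1)$ and
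$\sup_x\gap(t,x)\le1-U(\Gamma_t)+o(1)$.
\item[(c)] For $t\notin\Omega$, we have $U(\Gamma_t)\le o(1)$ and
$\sup_x\gap(t,x)\le2\delta+o(1)$.
\item[(d)] For $t\in E$, we have $U(\Gamma_t)=1+o(1)$. For every
$\bt\in(E\cup E')^n$, the reset path of $U$ from $(\Gamma_t,0)$ stays in
$\{\|x\|<\delta\}$ and has final energy greater than $\pi(\bt)-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(V,e)$ be the launch. Add one coordinate, with unit vector $e'$, and extend
$V$ by adding $\frac\alpha2\langle x,e'\rangle^2$. Constants in this proof may
depend on $V$, but not on $v$.

\paragraph{Step 1: The curve.}
Put $J=\lceil1/v\rceil$ and $d_0=v$. We define radii $d_i$ and sets
$\Omega_i=\{t\in[0,T]:\operatorname{dist}(t,E)\le d_i\}$ for $0\le i\le J$. Given
$d_{i-1}$, let
\[
A_i=\max\Big\{\frac1{v^2},\frac{64T}{v^3d_{i-1}^2}\Big\},
\]
and choose $0<d_i\le d_{i-1}/2$ with $A_i|\Omega_i|<v/(2J)$. This is possible
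because $E$ is compact and null. Put $\Omega=\Omega_1$ and
$\Omega_i=\emptyset$ for $i>J$.

Since $\sum_iA_i|\Omega_i|<v/2$, there is a smooth function $\theta$ with
\[
\theta_0=0,\qquad\theta_T\le v,\qquad\dot\theta\ge\frac v{2T},\qquad
\dot\theta\ge A_i\ \text{ on }\Omega_i\quad(1\le i\le J).
\]
Define
\[
\Gamma_t=v\int_0^t(\cos\theta_u\,e'+\sin\theta_u\,e)\dd u.
\]
This curve satisfies (a). Its acceleration is
$\ddot\Gamma_t=v\dot\theta_t\mathbf n_t$, where
$\mathbf n_t=\cos\theta_t\,e-\sin\theta_t\,e'$ and $\|\mathbf n_t-e\|\le v$. For
all $s,t$,
\begin{equation}\label{eq:support}
\langle\ddot\Gamma_t,\Gamma_s-\Gamma_t\rangle
=v^2\dot\theta_t\int_t^s\sin(\theta_u-\theta_t)\dd u
\ge\frac{v^3\dot\theta_t(s-t)^2}{8T}\ge0.
\end{equation}
If $t\in\Omega_i$ and $s\notin\Omega_{i-1}$, then $|s-t|\ge d_{i-1}/2$, and the
left side of \eqref{eq:support} is at least $2$.

\paragraph{Step 2: The potential.}
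Define the height $y(t)=1-2^{1-i}$ on $\Omega_i\setminus\Omega_{i+1}$ for
$1\le i\le J$, and $y(t)=-2\delta$ outside $\Omega$. Set
\[
U_0(x)=\max\Big\{V(x),\ \max_{t\in[0,T]}\big(y(t)+P_t(x)\big)\Big\}.
\]
The inner maximum is attained, since $y$ is upper semicontinuous. The function
$U_0-\frac\alpha2\|\cdot\|^2$ is convex and Lipschitz. Let $U$ be the convolution
of $U_0$ with an even mollifier of radius at most $v$, fine enough that
$U_0\le U\le U_0+v$. Then $U$ is smooth and admissible, has bounded Hessian, and
satisfies $U\ge-\delta$.

Fix $s$. Let $i=0$ if $s\notin\Omega$, and otherwise let
$s\in\Omega_i\setminus\Omega_{i+1}$. For $t\in\Omega_{i+2}$, Step~1 gives
$y(t)+P_t(\Gamma_s)\le-1+o(1)$. For all other $t$, we have $y(t)\le1-2^{-i}$, and
$P_t(\Gamma_s)\le o(1)$ by \eqref{eq:support}. Since $V(\Gamma_s)=o(1)$,
\[
y(s)\le U(\Gamma_s)\le1-2^{-i}+o(1).
\]
Also $\gap(s,x)\le U(\Gamma_s)-y(s)$ for all $x$, by the definition of $U_0$.
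These bounds prove (b), (c) and the first assertion of (d).

We also note that
\begin{equation}\label{eq:front}
U_0=V\quad\text{on }\{\|x\|\le\delta,\ \langle x,e\rangle\ge\sqrt v/2\}.
\end{equation}
Indeed, $\langle\mathbf n_t,x-\Gamma_t\rangle\ge\sqrt v/4$ on this set. For
$t\in\Omega$ this gives $P_t(x)\le C-1/(4\sqrt v)$. For $t\notin\Omega$ it gives
$y(t)+P_t(x)\le-2\delta+\frac\alpha2\delta^2+o(1)<-\delta$.

\paragraph{Step 3: Release from the wall.}
Start from rest at $\Gamma_t$ with $t\in E$. The energy is $1+o(1)$, so the speed
is at most $2$. Write $\xi=\langle x,e\rangle$ and $x^\perp=x-\xi e$.

Wherever $U_0$ is differentiable, its gradient is that of a function attaining
the maximum. After averaging, on the unit ball we have
$-\nabla U=a\mathbf n+O(1)$, with $a\ge0$ and $\|\mathbf n-e\|\le v$. Therefore
\[
\ddot\xi\ge-C,\qquad\|\ddot x^\perp\|\le2v\ddot\xi+C.
\]
Consider times before $v^{1/4}$ and before $\xi$ first reaches $\sqrt v$. At these
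times,
\[
x=o(1),\qquad\dot x^\perp=o(1),\qquad\dot\xi\ge-o(1),\qquad\xi\ge-C\sqrt v.
\]
If $\dot\xi\le1$, conservation of energy gives $U(x)\ge\frac12-o(1)$. The point
$x'=x+(\sqrt v-\xi)e$ has $U(x')=o(1)$ by \eqref{eq:front}. So convexity gives
\[
\ddot\xi=-\partial_eU(x)\ge\frac{U(x)-U(x')}{\sqrt v-\xi}\ge\frac1{C\sqrt v}
\qquad\text{whenever }\dot\xi\le1.
\]
It follows that $\xi$ reaches $\sqrt v$ in time $O(\sqrt v)$. At that moment
$U(x)=o(1)$, so the state is $(0,\sqrt2\,e)+o(1)$.

By \eqref{eq:front}, $\nabla U=\nabla V+o(1)$ as long as $\|x\|\le\delta-v$ and
$\xi\ge\sqrt v$. These conditions persist for a short time independent of $v$,
because $\dot\xi$ stays positive. After that time, the paths of the launch lie in
a compact subset of the open half-ball. By Gr\"onwall's inequality on each leg,
the positions along the reset paths of $U$ converge uniformly to those of the
launch, and so do the final energies. The set of durations is compact, so the
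strict inequalities in (d) hold for all small $v$.
\end{proof}

\subsection{Induction on the number of legs}

\begin{lemma}\label{lem:launch}
An $(n,\delta)$-launch exists for every $n\ge0$ and $\delta>0$.
\end{lemma}

\begin{proof}
For $n=0$, take $V(x)=\frac\alpha2x^2$ on $\R$. Given an $(n,\delta)$-launch with
$\delta$ small, we build an $(n+1,O(\sqrt\delta))$-launch, which suffices.
Constants in $O(\cdot)$ depend only on $\alpha,t_0,T$. We choose the parameters
in the order $\delta$, then $v$, then $N$.

\paragraph{Step 1: Two copies.}
Apply Lemma~\ref{lem:wall} with a fixed small value of its parameter. Pick one of
the starting points in (d), and rescale so that its energy is exactly $2$. Add a
coordinate $\zeta$ with potential $\frac\alpha2\zeta^2$. We obtain a smooth
admissible $U_2\ge-O(\delta)$ and a point $a$ with $U_2(a)=2$. The reset paths
from $(a,0)$ have $\zeta=0$, stay within $O(\delta)$ of the origin, and have
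final energy at least $2\pi(\bt)-O(\delta)$. Let $a_0$ be the point with
$\zeta=-\sqrt\delta$ and all other coordinates zero. By
Lemma~\ref{lem:wall}(c) at $t=0$, we have $U_2(a_0)=O(\delta)$.

Apply Lemma~\ref{lem:wall} again, now with $v\to0$, to get $U_1$, $\Gamma^1$ and
$\Omega$. For small $v$, the set $\Omega$ is disjoint from $E'$. Put
\[
U(x_1,x_2)=U_1(x_1)+U_2(x_2).
\]
Each $U_j$ is bounded below by $-O(\delta)$, and is $O(\delta)$ at a point of
norm $O(\sqrt\delta)$. By strong convexity, its minimizer and the set
$\{U_j\le\delta\}$ lie within $O(\sqrt\delta)$ of the origin. The set $\{U\le5\}$
lies in a ball of radius $O(1)$.

\paragraph{Step 2: The prescribed curve.}
Fix a smooth non-increasing $\chi$ on $[0,T]$ with $\chi(0)=1$, $\chi'(0)<0$, and
$\chi=0$ on $[t_0/2,T]$. Choose a smooth $\lambda\colon[0,T]\to[0,1]$ that equals
one on $\Omega$, vanishes on $[0,t_0/2]$, and has integral $o(1)$. Define
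$\Gamma=(\Gamma^1,\Gamma^2)$, where
\[
\Gamma^2_t=a-\chi(t)(a-a_0)-\nabla U_2(a)\int_0^t(t-s)\lambda(s)\dd s.
\]
Then $\Gamma^2_t$ and $\dot\Gamma^2_t$ are $O(\sqrt\delta)$, and
$\Gamma^2_t=a+o(1)$ for $t\ge t_0/2$. By convexity,
$U_2(\Gamma^2_t)\le2+O(\delta)$.

For $\|x\|=O(1)$, strong convexity at the minimizer of $U_2$ and at $a$ gives
\begin{align*}
U_2(x)&\ge\tfrac\alpha2\|x-\Gamma^2_t\|^2-O(\sqrt\delta),\\
U_2(x)&\ge2+\langle\nabla U_2(a),x-a\rangle+\tfrac\alpha2\|x-a\|^2.
\end{align*}
For $t\le t_0/2$, use the first bound and $\ddot\Gamma_t^2=O(\sqrt\delta)$. For
$t\ge t_0/2$, we have $\ddot\Gamma^2_t=-\lambda(t)\nabla U_2(a)$, and we average
the two bounds with weights $1-\lambda(t)$ and $\lambda(t)$. In both cases, the
gap of $(U_2,\Gamma^2)$ is at most $2(1-\lambda(t))+O(\sqrt\delta)$.

Add the gap of $(U_1,\Gamma^1)$, using Lemma~\ref{lem:wall}(b) on $\Omega$ and
(c) off $\Omega$. For all $t$ and all $x$ with $U(x)\le5$, we get
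\[
\gap(t,x)\le2\big(1-U_1(\Gamma^1_t)\big)+O(\sqrt\delta).
\]
On the other hand, with $H=3+C\sqrt\delta$,
\[
\kappa(t)\ge1-U_1(\Gamma^1_t)+C\sqrt\delta-O(\delta).
\]
For a large enough $C=O(1)$ and small $\delta$, we thus have $\kappa>0$ and
$H\le4$, and \eqref{eq:hyp} holds with $c=\sqrt\delta$. Let $f_N$ and $X_t$ be
given by Lemma~\ref{lem:store}, with $N$ large.

\paragraph{Step 3: The new launch.}
Consider the reset path of $f_N$ from $(X_0,\dot X_0)$ with durations
$(t,\bt)\in(E\cup E')^{n+1}$. Its first leg follows $X$. By
Lemma~\ref{lem:store}(b), the remaining legs are arbitrarily close to a reset
path of $U$. That path splits into a reset path of $U_1$ from $(\Gamma^1_t,0)$
and one of $U_2$ from $(a+o(1),0)$.

The second component has final energy at least $2\pi(\bt)-O(\delta)$. If
$t\in E$, the first has final energy at least $\pi(\bt)-\delta$, by
Lemma~\ref{lem:wall}(d). If $t\in E'$, the first stays in $\{U_1\le\delta\}$, by
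Lemma~\ref{lem:wall}(c), and has energy at least $-\delta$. In both cases, the
total final energy is at least
\[
3\pi(t,\bt)-O(\delta),
\]
and the whole path stays within $O(\sqrt\delta)$ of $X_0$.

For the half-space condition, let $X=(x_1,x_2,z)$ be a position at a positive
time. Then
\[
\langle X-X_0,\dot X_0\rangle
=\langle x_1,\dot\Gamma^1_0\rangle
+|\chi'(0)|\,\langle x_2-a_0,a-a_0\rangle
+\langle z-Z_0,\dot Z_0\rangle.
\]
On the first leg, the outer terms are nonnegative by Lemmas~\ref{lem:wall}(a)
and~\ref{lem:store}(a). The middle term is positive by the formula for
$\Gamma^2$. On later legs,
$\langle x_2-a_0,a-a_0\rangle\ge\delta-O(\delta^2)$, while the outer terms are
arbitrarily small for small $v$ and large $N$. So the sum is always positive.

Finally, $f_N\ge-O(\delta)$ and $f_N(X_0)=O(\delta)$, and
$\frac12\|\dot X_0\|^2=3+O(\sqrt\delta)$. Translate $X_0$ to the origin, subtract
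$f_N(X_0)$, and rescale the initial kinetic energy to one. The result is an
$(n+1,O(\sqrt\delta))$-launch.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Apply Lemma~\ref{lem:wall} to a $(K,\delta)$-launch from
Lemma~\ref{lem:launch}. Let $f=U-\min U$, and let $x_0=\Gamma_t$ for some
$t\in E$. We have $-\delta\le\min U\le U(0)\le o(1)$. Part (d) of
Lemma~\ref{lem:wall} gives the claim once $\delta$, and then $v$, are small
enough.
\end{proof}

\end{document}
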